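# The Delay Cost of Exploiting Limited Memory in Quantum Entanglement Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many requests must be kept waiting by a quantum switch that shares a fixed number of memories among $N$ clients. We use the model of Promponas, Valls and Tassiulas, in which link-level entanglements (LLEs) last one slot, with independent Bernoulli arrivals. A linear program defines a load $\rho_T$ at each time scale $T$. We show that (i) every policy has backlog $\Omega(T)$ if $\rho_T\ge1+\epsilon$, and (ii) a policy that does not know the arrival rates has backlog $O(T)$ if $\rho_T\le1-\epsilon$. The constants depend on the memory size, the link probabilities and $\epsilon$, but not on $N$ or the traffic.

We then fix a load below capacity. If LLE attempts always succeed, the optimal backlog is bounded independently of $N$. If they succeed with a common probability $p<1$ and traffic is uniform, it is $\Theta(N^\gamma)$ for an explicit step function $\gamma$ of the load, except possibly at the jumps. With three memories, bipartite requests of equal rates and high enough load, its worst case has the order of the Ruzsa–Szemerédi function.

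## I. Introduction

A large quantum computer may have to be assembled from many small processors, with a quantum switch supplying entanglement between them. The switch creates link-level entanglements (LLEs) with individual clients and fuses them into the end-to-end entanglements that the clients request. Each LLE occupies a quantum memory, and there may be far fewer memories than clients. Since the clients' own qubits decay while they wait, delay matters as well as throughput.

Promponas, Valls and Tassiulas [1] (see also [2]) modeled a switch that must allocate its memories before it learns which LLE attempts succeed. They found its capacity region and a throughput optimal policy, MEW. Their backlog bound is $N^2$ divided by the slack per request type, which is of order $N^4$ for uniform bipartite traffic and a fixed number of memories. The work in [3] studies the age of entanglement under a memory constraint when requests are always available, and [4] gives polynomial time policies for a switch with per-client buffers. These works do not determine how much backlog limited memory makes unavoidable.

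In this paper, we study that question. To see the difficulty, suppose three memories go to clients 1, 2 and 3. If all three pairs have a pending request, any two successful LLEs can be used. If only one pair does, two particular LLEs must succeed. The capacity region counts on the first situation, but with many clients the switch must wait for such a triangle of requests to form. We make the following contributions, all for a fixed number of memories and independent Bernoulli arrivals:

- We add one family of linear constraints to the description of the capacity region, obtaining a load $\rho_T$ at time scale $T$. Every policy has backlog $\Omega(T)$ when $\rho_T\ge1+\epsilon$, and a new policy (GRO) has backlog $O(T)$ when $\rho_T\le1-\epsilon$ (Section III).
- With perfect links and a fixed load below one, GRO has backlog $O(1)$ for all traffic, whereas MEW can have backlog $\Omega(N^2)$ (Section IV-A).
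- With identical lossy links and uniform traffic, we find the order of the optimal backlog at all but finitely many loads (Section IV-B). For four memories and bipartite requests, it passes through $1$, $N$, $N^{4/3}$, $N^{3/2}$ and $N^{8/5}$ as the load rises.
- With three memories, identical lossy links, bipartite requests and high load, we find the worst case (Section IV-C). It is $\Theta(N^2)$ for arbitrary rates, and of the order of the Ruzsa–Szemerédi function [5] for equal rates.

The closest earlier result is on barter exchange [6], where waiting times are set by the appearance of short cycles in a random graph. Several of our tools also have precedents. For pairs, constraints of our product form appear in dynamic matching [7], and for larger sets they resemble Talagrand's spread measures [8]. Serving arrivals in batches is standard [9], [10]. Our rule for clearing a batch adapts Rödl's nibble [11], in the fractional and continuous-time forms of Kahn [12] and Spencer [13], to steps that remove only a random part of the chosen set.

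## II. Quantum Switch Model & Operation

### A. Switch model and backlog

The switch has $M$ memories, $N$ clients and $R$ request types. Type $r$ involves a set $\Omega(r)$ of between 2 and $M$ clients, and different types have different sets.

In each slot, the switch gives one memory each to at most $M$ clients. A selected client $n$ obtains an LLE with probability $p_n>0$, independently of everything else. The set of successful clients is the *connectivity*. Having seen it, the switch serves requests whose client sets are pairwise disjoint and lie in the connectivity. Unused LLEs are lost. With $b(t)$ the service vector and $A(t)$ the arrivals,
$$Q(t+1)=[Q(t)-b(t)]^++A(t),\qquad Q(1)=0.$$

**Assumption 1.** The $A_r(t)$ are independent Bernoulli variables with means $\lambda_r>0$.

For a vector, $|\cdot|$ denotes the sum of its entries. The *backlog* of a policy $\pi$ is
$$B^\pi(\lambda)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E|Q(t)|.$$
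Let $B^*(\lambda)$ be its infimum over all causal policies, which may be randomized and may know $\lambda$. By Little's law, backlog divided by $|\lambda|$ is mean delay.

Throughout, $h=2^M$, and $\kappa\in(0,1]$ is a lower bound on the probability of every possible connectivity under every allocation. We can take $\kappa=1$ if all $p_n=1$, and $\kappa=\min\{p,1-p\}^M$ if all $p_n=p<1$.

### B. Actions and menus

An *action* $a$ is a memory allocation together with a rule that maps each connectivity to an admissible service vector. Let $\sigma_{a,r}$ be the probability that $a$ serves type $r$. The *menu* of $a$ is $S(a)=\{r:\sigma_{a,r}>0\}$. A menu has at most $h$ types, and each has $\sigma_{a,r}\ge\kappa$.

For weights $x_a\ge0$ and a set $F$ of types, write
$$\mu_r(x)=\sum_a x_a\sigma_{a,r},\qquad x(F)=\sum_{a:\,S(a)\supseteq F}x_a,\qquad \lambda^F=\prod_{r\in F}\lambda_r.$$
We will often modify weights in two ways.

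1. *Pruning* a type from an action changes the rule so that the type is never served. The other service probabilities are unchanged, and no $x(F)$ increases.
2. *Patching* adds actions whose menus have one type. A total shortfall $\sum_r(\lambda_r-\mu_r(x))^+=\Delta$ can be patched with extra weight at most $\Delta/\kappa$. This does not change $x(F)$ for $|F|\ge2$.

## III. Backlog Characterization and Scheduling Policy

In this section, we define the load at a time scale (Section III-A), present the policy and the main theorem (Section III-B), and discuss their scope (Section III-C).

### A. Load at a time scale

The *load* $\rho(\lambda)$ is the minimum of $\sum_ax_a$ over $x\ge0$ subject to
$$\mu_r(x)\ge\lambda_r\quad\text{for all }r.\tag{1}$$
The capacity region of [1] is $\{\lambda:\rho(\lambda)\le1\}$. The *load at time scale* $T$, written $\rho_T(\lambda)$, is the same minimum under the additional constraints
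$$x(F)\le T^{|F|-1}\lambda^F\quad\text{for all }F\text{ with }|F|\ge2.\tag{2}$$
Up to a constant, the right side is the rate at which requests of all the types in $F$ arrive within $T$ slots of each other. By pruning, we may assume equality in (1) in either program.

**Proposition 1.** $\rho(\lambda)\le\rho_T(\lambda)\le\rho(\lambda)+R/(\kappa^2T)$.

*Proof:* The first inequality is immediate. Take $x$ optimal for $\rho(\lambda)$ with equality in (1). Prune all types with $\lambda_r<1/(\kappa T)$ and patch, at cost at most $R/(\kappa^2T)$. If $F$ consists of two or more unpruned types and $r\in F$, then $x(F)\le\lambda_r/\kappa\le T^{|F|-1}\lambda^F$. ∎

### B. GRO: A gated policy with random offers

Let $I$ be a finite set of individual requests, called a *batch*. An *offer* $c$ is an action with a nonempty menu, together with one request from $I$ for each type on the menu. We also write $c$ for this set of requests, and $\sigma_{c,i}$ for the probability that $i\in c$ is served. Given $\eta>0$, let $L(I)$ be the minimum of $\sum_cy_c$ over $y\ge0$ subject to
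$$\sum_{c\ni i}y_c\sigma_{c,i}=1\ \ (i\in I),\qquad \sum_{c\ni i,l}y_c\le\eta\ \ (i\ne l).\tag{3}$$
Single-request offers make this program feasible. Pruning and patching apply to it as well.

**Algorithm 1 (Gated Random Offers, GRO).** The parameters are $G\in\mathbb N$ and $\delta,\eta\in(0,1/2]$. Time is divided into cycles, and the first is one idle slot. Each later cycle proceeds as follows.

- **(S1) Gating.** Split the previous cycle into $G$ intervals whose lengths differ by at most one. The arrivals in each interval form a batch. Apply (S2)–(S4) to each batch $I$ in turn, then idle for one slot.
- **(S2) Planning.** Compute $y$ attaining $L(I)$.
- **(S3) Offers.** In a virtual time $s\in[0,1-\delta]$, give each offer $c$ an independent Poisson clock of rate $y_c(1-s)^{-|c|}$. When the clock rings and all requests in $c$ are still pending, use one slot to execute $c$.
- **(S4) Clean-up.** Serve the remaining requests of $I$ one at a time, repeating each attempt until it succeeds.

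**Theorem 1.** Fix $M$, $\kappa$ and $\epsilon\in(0,1)$. There are a constant $C$ and parameters of GRO, depending only on these three numbers, such that the following holds for every switch and traffic of Section II and every $T\ge1$.

(i) If $\rho_T(\lambda)\ge1+\epsilon$, then $B^*(\lambda)\ge\epsilon\kappa^2T/4$.

(ii) If $\rho_T(\lambda)\le1-\epsilon$, then $B^{\rm GRO}(\lambda)\le CT$.

*Proof:* See Sections VII-A and VII-B. ∎

Thus stability depends on whether $\rho_T$ eventually falls below one, and backlog depends on the scale at which it does so. GRO is told neither $\lambda$ nor $T$. Its cycle lengths adjust on their own.

### C. Scalability and scope

For fixed $M$, the program in (S2) has size polynomial in $N$ and $|I|$. The constant $C$ comes from a limiting argument, and we do not estimate it. Our results therefore describe growth in the number of clients, rather than growth in $M$ or heavy traffic. Also, the two bounds of Theorem 1 need not meet if $\rho_T$ stays close to one over a long range of scales. They do meet in the cases below.

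## IV. Optimal Backlog with Perfect and Lossy Links

All upper bounds in this section are attained by GRO with parameters that do not depend on $N$.

### A. Successful LLEs

**Theorem 2.** If all $p_n=1$ and $\rho(\lambda)\le1-\epsilon$, then $B^*(\lambda)$ is bounded by a constant that depends only on $M$ and $\epsilon$.

**Proposition 2.** Let $M=4$, $N\ge6$ and all $p_n=1$. There is traffic of load $0.9998$, with two- and four-party requests, on which MEW has backlog greater than $\frac12\binom{N-4}{2}$ under every tie-breaking rule.

*Proofs:* See Section VII-C. ∎

The mechanism in Proposition 2 is the one found in [14] for max-weight scheduling of short flows: a large class of requests spread over many short queues receives too little weight.

### B. Lossy links and uniform traffic

Let all $p_n=p\in(0,1)$ and $2\le d\le M$. In *uniform traffic of total rate* $\nu$, every set of $d$ clients is a type with rate $\nu/\binom Nd$.

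A *pattern* $H$ is a nonempty family of $d$-subsets of $\{1,\dots,M\}$. Keep each point independently with probability $p$, and let $\phi(H)$ be the expected maximum number of disjoint members of $H$ within the kept set. Let $\phi_{\max}$ be its value for the complete pattern. By symmetry, the load is $\nu/\phi_{\max}$. With $v(F)$ the number of points covered by $F$, define
$$\gamma(H)=\max_{F\subseteq H,\ |F|\ge2}\frac{d|F|-v(F)}{|F|-1},\qquad \gamma^*(\nu)=\min\{\gamma(H):\phi(H)>\nu\},$$
where $\gamma(H)=0$ if $|H|=1$. For graphs, $\gamma(H)=2-1/m_2(H)$, where $m_2$ is the 2-density from random graph theory [15]. The function $\gamma^*$ is a nondecreasing step function with finitely many jumps.

**Theorem 3.** Fix $M$, $d$, $p$ and a rate $\nu\in(0,\phi_{\max})$ at which $\gamma^*$ does not jump. Under uniform traffic,
$$B^*=\Theta\big(N^{\gamma^*(\nu)}\big)\qquad\text{as }N\to\infty.$$

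*Proof:* See Section VII-D. ∎

Let $d=2$ and $M\ge3$. Matchings have $\gamma=0$, and all other graphs have $\gamma\ge1$. So the optimal backlog is bounded for $\nu<\lfloor M/2\rfloor p^2$, and the exponent is at least one beyond that rate. Only the complete graph attains $\phi_{\max}$, since a missing pair may be the only two successful clients. Near capacity the exponent is therefore $\gamma(K_M)=2-2/(M+1)$.

### C. Lossy links and worst-case traffic

Let $\mathrm{rs}(N)$ be the largest number of edges in an $N$-vertex graph in which every edge lies in exactly one triangle. Ruzsa and Szemerédi [5] proved that $N^2e^{-O(\sqrt{\log N})}\le\mathrm{rs}(N)=o(N^2)$.

**Theorem 4.** Let $M=3$, let all $p_n=p\in(0,1)$, and let all requests be bipartite. Fix $\bar\rho$ with $\frac{2-p}{3-2p}<\bar\rho<1$. The supremum of $B^*(\lambda)$ over all request sets and rates with load at most $\bar\rho$ is

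(i) $\Theta(N^2)$ if the rates are arbitrary;

(ii) $\Theta(\mathrm{rs}(N))$ if all request types must have the same rate.

*Proof:* See Section VII-E. ∎

At the same load, uniform traffic needs backlog only $\Theta(N^{3/2})$ by Theorem 3. Part (ii) is similar in spirit to the characterization of matching covers by Ruzsa–Szemerédi graphs in [16].

## V. Numerical Illustration

We evaluate the formula of Theorem 3 for bipartite requests. No simulation is involved.

### A. Four memories

Let $M=4$ and $p=1/2$. Counting connectivities of sizes 2, 3 and 4 shows that a pattern with $j$ edges has $\phi\le(j+4+2)/16$. The patterns below attain this bound, and each has the least $\gamma$ for its number of edges. In particular, $\phi_{\max}=3/4$.

| Load | Best pattern | Optimal backlog |
|---|---|---|
| $(0,\,2/3)$ | two disjoint edges | $\Theta(1)$ |
| $(2/3,\,3/4)$ | path with three edges | $\Theta(N)$ |
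| $(3/4,\,5/6)$ | 4-cycle | $\Theta(N^{4/3})$ |
| $(5/6,\,11/12)$ | $K_4$ minus an edge | $\Theta(N^{3/2})$ |
| $(11/12,\,1)$ | $K_4$ | $\Theta(N^{8/5})$ |

### B. Many memories

Write $\nu=\theta pM/2$, so that $\theta$ is close to the load when $pM$ is large. A client can be matched only if it and one of its neighbors succeed. By convexity, $2\phi(H)\le pM\big(1-(1-p)^{2|H|/M}\big)$. Since $\gamma(H)\ge2-M/|H|$,
$$\gamma^*(\nu)\ge2-\frac{2\ln(1-p)}{\ln(1-\theta)}$$
for every $M$ with $\nu<\phi_{\max}$. For $p=0.01$ and $\theta=1/2$, the exponent exceeds $1.97$. Adding memories does not remove the effect if the traffic grows in proportion.

## VI. Conclusions

We have bounded the backlog of a memory-limited quantum switch from both sides with one linear program. For fixed memory size and load below one, perfect links allow a backlog that does not grow with the number of clients. With lossy links, the upper part of the capacity region can require polynomially many waiting requests. The behavior at the jumps of $\gamma^*$, and the case where $M$ grows with $N$, remain open.

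## VII. Appendix

### A. Proof of Theorem 1(i)

Patching from zero gives $\rho_T\le|\lambda|/\kappa$, so $|\lambda|\ge\kappa$. Every request is queued for at least one slot, so $B^*\ge|\lambda|$. This settles the case $T<2/\kappa$. Otherwise let $W=\lfloor\kappa T/2\rfloor\ge\kappa T/4$.

Fix a policy and a horizon $n$, and let $B_n=\frac1n\sum_{t\le n}\mathbb E|Q(t)|$. We may assume that each queue is served in order of arrival. Call a type *fresh* in slot $t$ if its queue is nonempty and its oldest request arrived in slot $t-W$ or later.

Given the arrivals, the policy's random bits and the earlier link outcomes, the policy's behavior in slot $t$ is an action. Prune the types that are not fresh, and call the result $a_t$. Set $x_a=\frac1n\sum_{t\le n}\mathbb P(a_t=a)$. These weights sum to one.

The expected number of type-$r$ requests served by slot $n$ and within $W$ slots of arrival is $n\mu_r(x)$. In particular $\mu_r(x)\le\lambda_r$. Every other request that arrives by slot $n-W$ contributes at least $W$ to $\sum_{t\le n}|Q(t)|$. Hence
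$$\sum_r(\lambda_r-\mu_r(x))\le B_n/W+W|\lambda|/n.\tag{4}$$

Next fix $F$ with $|F|=j\ge2$, and fix $r\in F$. In each slot with $F\subseteq S(a_t)$, type $r$ is served with conditional probability at least $\kappa$. When this happens, record the tuple of the oldest requests of the types in $F$. The recorded tuples are distinct, since their type-$r$ entries are. The entries of each tuple arrived within $W$ consecutive slots, and the expected number of tuples with that property is at most $njW^{j-1}\lambda^F$. Therefore
$$x(F)\le (j/\kappa)W^{j-1}\lambda^F\le(2W/\kappa)^{j-1}\lambda^F\le T^{j-1}\lambda^F.$$

So $x$ satisfies (2). Patching the shortfall (4) gives
$$1+\epsilon\le\rho_T\le1+\frac1\kappa\Big(\frac{B_n}{W}+\frac{W|\lambda|}{n}\Big).$$
Letting $n\to\infty$ yields $B^\pi\ge\epsilon\kappa W\ge\epsilon\kappa^2T/4$. ∎

### B. Proof of Theorem 1(ii)

We first show that a batch is cleared in about $L(I)$ slots. We then bound $L(I)$ for a random batch, and finally control the cycle lengths.

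**Lemma 1.** For each $\delta\in(0,1/2]$ there is $\eta=\eta(M,\kappa,\delta)>0$ such that (S3) and (S4) clear any batch $I$ in at most $L(I)+2\delta|I|/\kappa$ slots in expectation.

*Proof:* We use a hierarchy of correlation functions, as in proofs of propagation of chaos. Put $u=1-s$ and $D=\delta^{-h}\ge h$. For $J\subseteq I$, let $P_J(s)$ be the probability that all of $J$ is pending at virtual time $s$. Let $\sigma_{c,J}$ be the probability that $c$ serves some member of $J$. Then
$$\frac{dP_J}{ds}=-\sum_{c:\,c\cap J\ne\emptyset}y_c\,u^{-|c|}\,\sigma_{c,J}\,P_{J\cup c},$$
while the equalities in (3) give
$$\frac{d\,u^{|J|}}{ds}=-\sum_{c:\,c\cap J\ne\emptyset}y_c\,u^{|J|-1}\sum_{i\in c\cap J}\sigma_{c,i}.$$
If $c\cap J=\{i\}$, the two terms for $c$ differ by $y_c\sigma_{c,i}u^{-|c|}(P_{J\cup c}-u^{|J\cup c|})$. The sum of $y_c\sigma_{c,i}$ over these offers is at most $|J|$. Offers that meet $J$ at least twice have total weight at most $\eta|J|^2$, and for each of them the two terms differ by at most $Dy_c$.

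Let $e_j(s)\in[0,1]$ be the supremum of $|P_J(s)-u^{|J|}|$ over all switches with the given $M$ and $\kappa$, all batches, all $y$ satisfying (3), and all $|J|\le j$. It is measurable, being a supremum of continuous functions. Integrating gives
$$e_j(s)\le Dj\int_0^se_{j+h}+D\eta j^2.$$
As $\eta\downarrow0$, each $e_j$ decreases to a limit $\bar e_j\in[0,1]$, and $\bar e_j(s)\le Dj\int_0^s\bar e_{j+h}$.

Suppose all $\bar e_j$ vanish on $[0,s_0]$, as they do for $s_0=0$. Iterating $n$ times gives, for $s>s_0$,
$$\bar e_j(s)\le\frac{(D(s-s_0))^n}{n!}\prod_{i=0}^{n-1}(j+ih).$$
This tends to zero when $s-s_0\le1/(2Dh)$. After finitely many such steps, all $\bar e_j$ vanish on $[0,1-\delta]$.

We can thus choose $\eta$ with $\int_0^{1-\delta}e_h\le\delta/D$ and $e_1(1-\delta)\le\delta$. The expected number of slots used in (S3) is
$$\sum_cy_c\int_0^{1-\delta}u^{-|c|}P_c\,ds\le L(I)\Big(1-\delta+D\int_0^{1-\delta}e_h\Big)\le L(I).$$
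Each request reaches (S4) with probability at most $2\delta$, and there it takes at most $1/\kappa$ slots in expectation. ∎

**Lemma 2.** Suppose $\rho_T(\lambda)\le1$, and let $I$ consist of the arrivals in $t\ge T$ slots. Then $\mathbb EL(I)\le t\big(\rho_T(\lambda)+C_0\sqrt{T/t}\big)$, where $C_0$ depends only on $M$, $\kappa$ and $\eta$.

*Proof:* Let $\theta=T/t$, and let $x$ attain $\rho_T$ with equality in (1). Note that $|\lambda|\le M$. A *potential request* $i$ is a pair consisting of a type and one of the $t$ slots. Let $\xi_i$ indicate that it arrives, and let $\lambda_i=\mathbb E\xi_i$. For each offer $c$ made of an action $a$ and potential requests, set
$$z_c=x_at^{1-|c|},\qquad y_c=z_c\prod_{i\in c}\frac{\xi_i}{\lambda_i}.$$
Then $y$ is supported on offers in $I$, and $\mathbb E\sum_cy_c=\sum_cz_c\le t\rho_T\le t$.

If $J$ consists of at least two potential requests whose distinct types form the set $F$, then (2) gives $\sum_{c\supseteq J}z_c=x(F)t^{1-|J|}\le\theta\lambda^J$. Also $\mathbb E[y_cy_{c'}]=z_cz_{c'}/\lambda^{c\cap c'}$. Summing over the possible intersections, we get for every $c$
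$$\sum_{c':\,|c\cap c'|\ge2}\mathbb E[y_cy_{c'}]\le2^h\theta z_c.\tag{5}$$

Let $Y_i=\sum_{c\ni i}y_c\sigma_{c,i}$. Given $\xi_i=1$, it has mean one, and any two of its terms with $c\cap c'=\{i\}$ are independent. So (5) implies $\mathbb E[\xi_i(Y_i-1)^2]\le2^h\theta\sum_{c\ni i}z_c$. Summing over $i$ and applying Cauchy–Schwarz,
$$\mathbb E\sum_{i\in I}|Y_i-1|\le t\sqrt{Mh2^h\theta}.$$

Let $Y_{il}=\sum_{c\ni i,l}y_c$, and delete every offer that contains a pair with $Y_{il}>\eta$. The deleted weight is at most $\eta^{-1}\sum_cy_c\sum_{\{i,l\}\subseteq c}Y_{il}$. By (5), its expectation is at most $h^22^h\theta t/\eta$.

The pair constraints in (3) now hold. The total shortfall in the other constraints is at most $\sum_{i\in I}|Y_i-1|$ plus $h$ times the deleted weight. Patch the shortfall and prune any excess. The result is feasible, and its expected extra weight is at most $C_0t\sqrt\theta$. ∎

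*Proof of Theorem 1(ii):* Take $\delta=\epsilon\kappa/(8M)$, take $\eta$ from Lemma 1, and set $K=4M^2/\kappa^2$ and $G=\lceil16K/\epsilon\rceil$. The constants $C_i$ below depend only on $M$, $\kappa$ and $\epsilon$.

Let $X$ be the time needed to clear the arrivals of $t$ slots. By Lemmas 1 and 2,
$$\mathbb EX\le(1-\epsilon/2)t\qquad\text{for }t\ge C_1T.$$
Every slot spent on a batch serves a request with conditional probability at least $\kappa$. So $X$ is stochastically dominated by a sum of $|I|$ independent geometric variables with mean $1/\kappa$. This gives $\mathbb EX^2\le2\mathbb E|I|^2/\kappa^2\le Kt^2$ for all $t$.

Let $\tau_j$ be the length of cycle $j$. GRO ignores the arrivals of a cycle until that cycle ends. Hence, given $\tau_1,\dots,\tau_j$, the arrivals of cycle $j$ are still independent Bernoulli variables, and $\tau_{j+1}-1$ is a sum of $G$ independent clearing times.

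If $\tau_j\ge C_2T$ with $C_2$ large enough, the conditional second moment of $\tau_{j+1}$ is at most
$$\big(1+(1-\epsilon/2)\tau_j\big)^2+GK(2\tau_j/G)^2\le(1-\epsilon/4)\tau_j^2.$$
Otherwise, Minkowski's inequality bounds it by $(1+\sqrt K\tau_j)^2\le4KC_2T\tau_j$. In both cases,
$$\mathbb E[\tau_{j+1}^2\mid\tau_1,\dots,\tau_j]\le(1-\epsilon/4)\tau_j^2+C_3T\tau_j.\tag{6}$$

Let $Z_n$ be the expected sum of $\tau_j^2$ over the cycles that start by slot $n$. Cycle $j+1$ is among them exactly when $\tau_1+\dots+\tau_j<n$. Thus (6) shows that $Z_n$ is finite and that $Z_n\le1+(1-\epsilon/4)Z_n+C_3Tn$.

A request queued during cycle $j$ arrived in cycle $j-1$ or $j$. Those from cycle $j-1$ are all served in cycle $j$, so there are at most $M\tau_j$ of them. The number from cycle $j$ has mean at most $M\tau_j$, given $\tau_1,\dots,\tau_j$. Therefore
$$\sum_{t\le n}\mathbb E|Q(t)|\le2MZ_n\le8M(1+C_3Tn)/\epsilon.$$
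Divide by $n$ and let $n\to\infty$. ∎

### C. Proofs of Theorem 2 and Proposition 2

*Proof of Theorem 2:* With perfect links, a menu consists of disjoint types, all of which are served. Let $\beta=\epsilon/6$, and take $x$ with $\mu(x)=\lambda$ and total weight at most $1-\epsilon$. The client loads $\ell_n=\sum_{r:\,n\in\Omega(r)}\lambda_r$ sum to at most $M$. Define
$$d_0=1,\qquad K_i=M2^{M/d_i},\qquad d_{i+1}=\beta^2/(M^4K_i).$$
The $d_i$ decrease. So for some $i\le M/\beta$, the clients with $\ell_n\in[d_{i+1},d_i)$ have total load at most $\beta$. Prune all types that contain such a client.

Call a client *heavy* if $\ell_n\ge d_i$. There are at most $M/d_i$ heavy clients. Classify the remaining types by their size and their set of heavy clients, which gives at most $K_i$ classes. Prune every class of total rate below $\beta/K_i$. So far we have lost rate at most $2\beta$.

Now replace each entry of each menu independently by a type from the same class, drawn with probability proportional to its rate. Type $r$ is drawn with probability at most $K_i\lambda_r/\beta$. The replacement preserves the expected rate of each remaining type and the total size of the entries of each menu.

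Two draws for the same menu cannot share a heavy client. They share another client with probability at most $Md_{i+1}K_i/\beta=\beta/M^3$. Discard the outcomes in which two draws overlap, which loses rate at most $M\cdot M^2\cdot\beta/M^3=\beta$.

The other outcomes are actions. Their expected weights $x'$ satisfy $x'(F)\le(MK_i/\beta)^{|F|}\lambda^F$, which implies (2) for $T=(MK_i/\beta)^2$. Patching gives $\rho_T\le1-\epsilon+3\beta=1-\epsilon/2$. Since $T$ is bounded in terms of $M$ and $\epsilon$, Theorem 1(ii) completes the proof. ∎

*Proof of Proposition 2:* Let $\alpha=0.4999$ and $R'=\binom{N-4}2$. Types 1 and 2 have client sets $\{1,3\}$ and $\{2,4\}$, and rate $\alpha$ each. There are also $R'$ *rare* types $\{1,2,u,v\}$ with $4<u<v\le N$, each of rate $\alpha/R'$. The load is $2\alpha$. With perfect links, MEW maximizes $\sum_rQ_rb_r$. It thus serves either types 1 and 2 or a longest rare queue, whichever has more weight.

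Suppose its backlog is at most $R'/2$. All frequencies below are expected fractions of slots, taken along horizons on which $\mathbb E|Q(n)|$ stays bounded. Along these horizons, service rates converge to arrival rates.

Rare requests arrive to an empty queue at rate at least $\alpha-(\alpha/R')(R'/2)=\alpha/2$. Each starts a busy period, which can end only with a service from a queue of length one. So MEW serves a rare queue of length one with frequency at least $\alpha/2$.

In such a slot $t$, all rare queues have length at most one and $Q_1+Q_2\le1$. Say $Q_2=0$. With probability at least $(\alpha(1-\alpha)^2)^2\ge1/64$, the only arrivals in slots $t$ and $t+1$ are two requests of type 1. Then a type-1 request is served alone in slot $t+1$ or $t+2$. Hence slots that serve just one request of type 1 or 2 have frequency $f\ge\alpha/256$.

Types 1 and 2 together occupy a fraction $\alpha+f/2$ of the slots, and the rare types occupy a further $\alpha$. But $2\alpha+\alpha/512>1$, a contradiction. ∎

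### D. Proof of Theorem 3

Write $\gamma^*=\gamma^*(\nu)$. Constants in this proof do not depend on $N$.

*Upper bound.* Choose $H$ with $\phi(H)>\nu$ and $\gamma(H)=\gamma^*$. Fix a rule that serves a maximum number of members of $H$. Each injection of $\{1,\dots,M\}$ into the clients turns this rule into an action. Spread total weight $\nu/\phi(H)<1$ evenly over the injections. By symmetry, (1) holds.

We have $x(F)=0$ unless $F$ is a copy of a subfamily of $H$, and in that case $x(F)\le(M/N)^{v(F)}$. For such $F$ with $|F|\ge2$, and $T=C'N^{\gamma^*}$ with $C'\ge1$,
$$T^{|F|-1}\lambda^F\ge C'N^{d|F|-v(F)}\,\nu^{|F|}N^{-d|F|}=C'\nu^{|F|}N^{-v(F)}.$$
So (2) holds for a large constant $C'$, and Theorem 1(ii) applies.

*Lower bound.* If $\gamma^*=0$, use $B^*\ge\nu$. Otherwise let $\phi_-=\max\{\phi(H):\gamma(H)<\gamma^*\}$. By definition $\phi_-\le\nu$, and the inequality is strict because $\gamma^*$ does not jump at $\nu$.

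Let $T=c_0N^{\gamma^*}$ with $c_0\le1$, and let $x$ satisfy (1) and (2). Call a set $F$ of types *dense* if $|F|\ge2$, $v(F)\le M$ and $d|F|-v(F)\ge\gamma^*(|F|-1)$. Dense sets fall into a bounded number of isomorphism classes. By (2), the sum of $x(F)$ over one class is
$$O\big(N^{v(F)}\,T^{|F|-1}N^{-d|F|}\big)=O(c_0).$$
A nonempty menu with no dense subset has $\gamma<\gamma^*$, so its action serves at most $\phi_-$ requests in expectation. Summing (1) over all types gives $\nu\le\phi_-\sum_ax_a+O(c_0)$. For a small constant $c_0$, it follows that $\rho_T$ exceeds one by a constant, and Theorem 1(i) applies. ∎

### E. Proof of Theorem 4

*Lower bounds.* In expectation, an action serves at most $\phi_3=3p^2-2p^3$ requests, and a triangle menu attains this. Every other menu serves at most $\phi_2=2p^2-p^3$. The hypothesis says that $\bar\rho\phi_3>\phi_2$.

Consider a graph with exactly $m$ triangles, each having two edges that lie in no other triangle. Give each edge the rate $\bar\rho\phi_3/(3m)$ times the number of triangles containing it. This traffic has load $\bar\rho$.

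Let $x$ satisfy (1) and (2). Applying (2) to the two private edges of each triangle shows that triangle menus have total weight at most $m\cdot T/m^2$. Hence $\bar\rho\phi_3\le\phi_2\rho_T+T/m$. Taking $T$ to be a small constant times $m$, Theorem 1(i) gives $B^*=\Omega(m)$.

For (ii), use a graph attaining $\mathrm{rs}(N)$. Its rates are equal and $m=\mathrm{rs}(N)/3$. For (i), take $\lfloor N/3\rfloor$ disjoint edges and join all their endpoints to $\lfloor N/3\rfloor$ further vertices. Then $m=\lfloor N/3\rfloor^2$.

*Upper bound in (i).* This follows from Proposition 1 and Theorem 1(ii), since $R\le N^2$.

*Upper bound in (ii).* Let every rate be $\ell$, and put $g=\mathrm{rs}(N)\ge N-2$. Take $x$ with $\mu(x)=\lambda$ and total weight at most $\bar\rho$. Set $\beta=\kappa(1-\bar\rho)/4$ and $T=C'g$, for a large constant $C'$.

Let $\mathcal X$ be the set of weights that have total at most $\bar\rho$ and satisfy (2). By the minimax theorem,
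$$\min_{x'\in\mathcal X}\sum_r(\lambda_r-\mu_r(x'))^+=\max_{w\in[0,1]^R}\ \min_{x'\in\mathcal X}\ w\cdot(\lambda-\mu(x')).\tag{7}$$
We show that (7) is at most $2\beta$. Patching then gives $\rho_T\le(1+\bar\rho)/2$, and Theorem 1(ii) finishes the proof.

Fix $w$, and give type $r$ the color $\lfloor w_r/\beta\rfloor$. We may assume that each action uses three clients, listed in some order. Its *shape* consists of its rule, written in terms of positions 1, 2, 3, and the colors of its menu edges. The number of shapes is at most a constant $K$ depending only on $\beta$. Since $p$ is common and at most one request is served per slot, the values $\sum_rw_r\sigma_{a,r}$ of two actions of the same shape differ by at most $\beta$.

Discard the shapes of total weight below $\beta/K$. We claim that each remaining shape has a probability distribution on its actions that satisfies (2). Redistributing the weight of each shape according to this distribution gives $x'\in\mathcal X$ with $w\cdot(\lambda-\mu(x'))\le2\beta$, as required.

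The claim is trivial for menus with at most one edge, so consider a two-edge path or a triangle. Each type lies in menus of total weight at most $\ell/\kappa$. Hence a maximal family of actions of this shape with pairwise disjoint menus has at least $\beta\kappa/(3K\ell)$ members. By a random choice, we can partition the clients into three parts so that at least $1/27$ of these actions have their $i$th client in part $i$ for each $i$. Keep those actions, and let $n$ be their number. Then $1/n=O(\ell)$.

Let $\Gamma$ be the union of their menus. Consider the triples with one client in each part whose pairs in the menu positions are edges of $\Gamma$. Each such triple carries an action of the same shape. Let $Z$ be the number of these triples, and choose one uniformly. Two menu edges determine the triple, so any $F$ with $|F|\ge2$ lies in the chosen menu with probability at most $1/Z$.

For a path, let $n_v$ be the number of kept paths with center $v$. Then $Z=\sum_vn_v^2\ge n^2/N$. So $1/Z=O(N\ell^2)$, which is at most $T\ell^2$ for large $C'$.

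For a triangle, we have $Z\ge n$. We also claim that $Z\ge\frac23n^3/g^2$, which is clear if $n\le g$. If $n>g$, retain each of the $n$ kept triangles independently with probability $q=g/n$. Every other triangle of $\Gamma$ takes its edges from three different kept triangles, so it survives with probability $q^3$. For each such survivor, delete one of those three triangles. In the remaining graph every edge lies in exactly one triangle. Therefore $g/3\ge qn-q^3Z$, which gives the claimed bound.

The geometric mean of the two bounds gives $Z\ge\frac23n^2/g$ as well. Thus $1/Z=O(\min\{g\ell^2,g^2\ell^3\})$, which is at most $\min\{T\ell^2,T^2\ell^3\}$ for large $C'$. This is (2). ∎

## References

[1] P. Promponas, V. Valls, and L. Tassiulas, "Full exploitation of limited memory in quantum entanglement switching," arXiv:2304.10602, 2023.

[2] P. Promponas, V. Valls, S. Guha, and L. Tassiulas, "Maximizing entanglement rates via efficient memory management in flexible quantum switches," *IEEE J. Sel. Areas Commun.*, vol. 42, no. 7, 2024.

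[3] S. Mitrolaris, S. Banerjee, and S. Ulukus, "Age-based scheduling for a memory-constrained quantum switch," arXiv:2601.11698, 2026.

[4] R. Srikant, "LP-based algorithms for scheduling in a quantum switch," arXiv:2603.27812, 2026.

[5] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai*, vol. 18, 1978.

[6] R. Anderson, I. Ashlagi, D. Gamarnik, and Y. Kanoria, "Efficient dynamic barter exchange," *Oper. Res.*, vol. 65, 2017.

[7] N. Collina, N. Immorlica, K. Leyton-Brown, B. Lucier, and N. Newman, "Dynamic weighted matching with heterogeneous arrival and departure rates," in *Proc. WINE*, 2020.

[8] M. Talagrand, "Are many small sets explicitly small?" in *Proc. STOC*, 2010.

[9] M. J. Neely, E. Modiano, and Y.-S. Cheng, "Logarithmic delay for $N\times N$ packet switches under the crossbar constraint," *IEEE/ACM Trans. Netw.*, vol. 15, 2007.

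[10] J. N. Tsitsiklis and K. Xu, "Flexible queueing architectures," *Oper. Res.*, vol. 65, 2017.

[11] V. Rödl, "On a packing and covering problem," *European J. Combin.*, vol. 6, 1985.

[12] J. Kahn, "A linear programming perspective on the Frankl–Rödl–Pippenger theorem," *Random Struct. Algorithms*, vol. 8, 1996.

[13] J. Spencer, "Asymptotic packing via a branching process," *Random Struct. Algorithms*, vol. 7, 1995.

[14] P. van de Ven, S. Borst, and S. Shneer, "Instability of MaxWeight scheduling algorithms," in *Proc. IEEE INFOCOM*, 2009.

[15] S. Janson, T. Łuczak, and A. Ruciński, *Random Graphs*. Wiley, 2000.

[16] A. Goel, M. Kapralov, and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching," in *Proc. SODA*, 2012.
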